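\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\alg}{\textsc{Lumos}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Loss}{\mathcal{L}}

\title{Undoing in One Step: A Short Proof of the\\ Optimal Transfer Bound for Linear Undo Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy can be transferred between two MDPs by learning a map that undoes the change in their features. For linear maps and a linearly-$Q^\star$ realizable source, Mahajan, Pacchiano, and Zhang (2026) state that their algorithm {\alg} loses $\widetilde O(\sqrt{Hd_T/(n\lmin)})$ in value after $n$ target trajectories. Here $H$ is the horizon, $d_T$ is the target dimension, and $\lmin$ measures coverage. In this work, we look for the simplest proof of this guarantee. It cannot be proved as stated: a two-state MDP refutes it for every learner. We instead prove the bound $O(BH\sqrt{\log(2/\delta)/(n\lmin)})$, where $B=\|Q^\star\|_\infty$ and $\delta$ is the failure probability, and show that it is optimal up to a universal constant. The proof uses only the normal equations and McDiarmid's inequality. It holds for every $n$ and has no explicit dependence on dimension. We also derive the originally stated rate in the regression model that its proof presupposes and, whenever that rate is at most one, for {\alg} itself on rapidly mixing rollouts.
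\end{abstract}

\section{Introduction}

Transfer in reinforcement learning (RL) is especially attractive when a task stays the same and only its observations change. An agent that can translate new observations into old ones can keep its old policy. \citet{gupta} call this translation an \emph{undo map}. \citet{mpz} propose {\alg}, which learns the map by running one action sequence in both tasks and matching the resulting feature statistics.

Their main theorem bounds the value lost by the transferred policy when the undo map is linear. Its proof sets up one regression per row of the map and applies the random-design analysis of \citet{hkz} to each. It then converts weighted errors into entrywise errors and takes a union bound over the rows. We know of no other proof.

Two observations give a shorter argument. First, the greedy policy depends on the estimated map only through one vector, so the rows need not be estimated separately. Second, a whole trajectory is a single bounded random vector, and different trajectories are independent. It therefore suffices to control two sample means.

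This argument gives a bound linear in $H$, whereas the stated bound grows as $\sqrt H$. The difference cannot be removed. The earlier proof counts $n$ trajectories as $nH$ independent samples, but a trajectory may repeat one observation $H$ times. \textbf{The theorem is false as stated, so we do not prove it in that form.} We prove its optimal correction, and we recover the stated rate under explicit additional hypotheses.

Our contributions are as follows:
\begin{enumerate}[label={\Roman*.},leftmargin=*]
\item We give a two-state counterexample to the stated bound that applies to every learner (Section~\ref{sec:counter}).
\item We give a short, elementary proof of a corrected bound for {\alg}, together with a matching lower bound (Sections~\ref{sec:learn} and~\ref{sec:theory}).
\item We prove the stated rate for independent, well-specified regression data, and, up to a second-order term, for weakly dependent rollouts (Section~\ref{sec:recover}).
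\end{enumerate}

\section{Problem Setup}
\label{sec:setup}

\textbf{Tasks.}
We work in the setting of \citet[Section~3.3]{mpz}. A source $\mathcal M_S$ and a target $\mathcal M_T$ share their states, actions, transitions, initial distribution, horizon $H$, and rewards in $[-1,1]$. They therefore share $Q^\star$ and $V^\star$. The state may include the timestep. The tasks differ in their features $\phi_S(s,a)\in\R^{d_S}$ and $\phi_T(s,a)\in\R^{d_T}$, both of Euclidean norm at most $1$.

\textbf{Shared Structure and Undo Map.}
For an unknown matrix $U_\star$, whose rows have norm bounded by a constant, and a known vector $\theta$,
\[
\phi_S(s,a)=U_\star\phi_T(s,a),\qquad Q^\star(s,a)=\langle\phi_S(s,a),\theta\rangle .
\]
We write $B\triangleq\|Q^\star\|_\infty$, so that $B\le\min\{\|\theta\|,H\}$. The earlier analysis leaves the scale of $\theta$ implicit. We display it, and treat it as a constant when comparing rates.

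\textbf{Transfer Learning.}
A \emph{learner} knows the source and runs $n$ episodes in the target. It observes $\phi_T(s,\cdot)$ at each visited state and receives no rewards. It then outputs a policy, which may be randomized and may depend on the timestep and on the target features seen so far.

\textbf{Coverage.}
Fix an open-loop action sequence $a_{0:H-1}$. Let $\bar\psi^S_h$ and $\bar\psi^T_h$ be the expectations of $\phi_S(s_h,a_h)$ and $\phi_T(s_h,a_h)$ under this sequence. The learner knows $\bar\psi^S_h$, which equals $U_\star\bar\psi^T_h$. Define
\[
\Sigma\triangleq\frac1H\sum_{h=0}^{H-1}\bar\psi^T_h(\bar\psi^T_h)^\top,\qquad \lmin\triangleq\lmin(\Sigma),
\]
and assume $\lmin>0$.

\textbf{Objective.}
The loss of a policy is $\Loss(\pi)\triangleq\|V^\star-V^\pi\|_\infty$. Theorem~3.6 of \citet{mpz} states that if
\begin{equation}
n\ge\frac{6}{H\lmin}\log\frac{3d_Td_S}{\delta},
\label{eq:threshold}
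\end{equation}
then, with probability at least $1-\delta$, the policy $\hat\pi$ of {\alg} satisfies
\begin{equation}
\Loss(\hat\pi)\le\widetilde O(R),\qquad\text{where}\quad
R\triangleq\sqrt{\frac{H}{n\lmin}}\sqrt{d_T+2\log\frac{3d_S}{\delta}} .
\label{eq:claim}
\end{equation}

\section{Learning to Undo, One Trajectory at a Time}

We first show that Eq.~\ref{eq:claim} needs correction (Section~\ref{sec:counter}) and specify the estimator (Section~\ref{sec:learn}). We then state the corrected guarantee (Section~\ref{sec:theory}) and conditions under which the original rate holds (Section~\ref{sec:recover}).

\subsection{A Two-State Counterexample}
\label{sec:counter}

Let states and actions both range over $\{+1,-1\}$. The initial state is $+1$ with probability $3/4$, and the state never changes. The reward is $r(s,a)=(sa-1)/2$, so each step with $a\ne s$ costs $1$. Thus $V^\star=0$ and $Q^\star=r$ at every timestep. For an unknown sign $b$, set
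\[
\phi_S(s,a)=\frac{(sa,\,1)}{\sqrt2},\qquad
\phi_T(s,a)=\frac{(bsa,\,1)}{\sqrt2},\qquad
U_\star=\operatorname{diag}(b,1),\qquad
\theta=\frac{(1,\,-1)}{\sqrt2}.
\]
All assumptions hold, with $\|\theta\|=B=1$. For even $H$ and alternating actions, $\Sigma=\operatorname{diag}(1/8,1/2)$.

\begin{proposition}[Failure of the Stated Bound]
\label{prop:counter}
Let $n=1$. For every learner there is a sign $b$ for which $\Loss(\hat\pi)\ge H/2$ with probability at least $1/8$.
\end{proposition}

\begin{proof}
An episode reveals only $bs$. For either sign, the training episode has $bs=+1$ with probability at least $1/4$. Given this event, the law of $\hat\pi$ does not depend on $b$. Let $m$ be the expected number of times $\hat\pi$ plays $+1$ in an episode with $bs=+1$. Its loss in such an episode is $H-m$ if $b=+1$, and $m$ if $b=-1$. One of the events $\{m\le H/2\}$ and $\{m\ge H/2\}$ has conditional probability at least $1/2$.
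\end{proof}

Take $\delta=1/10$ and any even $H\ge230$. Then $n=1$ satisfies Eq.~\ref{eq:threshold}, because $48\log120<230$. Eq.~\ref{eq:claim} would give a loss of $\widetilde O(\sqrt H)$ with probability at least $9/10$. For large $H$, this contradicts Proposition~\ref{prop:counter}.

\textbf{Remark.}
The proof of Lemma~B.2 in \citet{mpz} applies Theorem~1 of \citet{hkz} to the $nH$ pairs $(\phi_T(s_h,a_h),\bar\psi^S_h)$, with zero approximation error. This requires independent pairs, and residuals that are centered given the covariates. However, pairs from one trajectory are dependent. Also, the residual $U_\star(\bar\psi^T_h-\phi_T(s_h,a_h))$ is a linear function of the noise in the covariate.

\subsection{Learning the Undo Map}
\label{sec:learn}

\textbf{Learning Algorithm.}
Run $a_{0:H-1}$ in the target $n$ times, and let $\psi^{(j)}_h$ be the target feature at timestep $h$ of trajectory $j$. Choose any
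\begin{equation}
\widehat U\in\operatorname*{arg\,min}_U\ \sum_{h=0}^{H-1}\Big\|U\Big(\frac1n\sum_{j=1}^n\psi^{(j)}_h\Big)-\bar\psi^S_h\Big\|^2 .
\label{eq:estimator}
\end{equation}
This is the mean-matching step of {\alg} \citep[Algorithm~1]{mpz} for a linear map, with the squared loss used in its analysis.

\textbf{Policy Transfer.}
The policy $\hat\pi$ is greedy with respect to $\langle\widehat U\phi_T(s,a),\theta\rangle$.

\textbf{Remark.}
Section~3.3 of \citet{mpz} can also be read as regressing on the individual $\psi^{(j)}_h$, without averaging. Proposition~\ref{prop:counter} covers both readings. We analyze Eq.~\ref{eq:estimator} because the unaveraged estimator can lose $H/6$ for every $n$ (Appendix~\ref{app:lower}).

\subsection{Theoretical Analysis}
\label{sec:theory}

Our main result uses only the assumptions of Section~\ref{sec:setup}. Appendix~\ref{app:main} contains its complete proof.

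\begin{theorem}[Performance Difference Bound]
\label{thm:main}
For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|V^\star-V^{\hat\pi}\|_\infty\le\frac{4BH}{\sqrt{n\lmin}}\Big(1+\sqrt{2\log(2/\delta)}\Big).
\]
\end{theorem}

For constant $B$, and up to logarithms, this is Eq.~\ref{eq:claim} with $d_T$ replaced by $H$. In particular, it gives Eq.~\ref{eq:claim} when $H=O(d_T)$. When $\lmin$ is of order $1/d_T$, a loss of $\epsilon$ is reached with $\widetilde O(B^2H^2d_T/\epsilon^2)$ trajectories. The conclusion of \citet{mpz} that good coverage permits transfer with polynomially many samples therefore stands.

The next result, proved in Appendix~\ref{app:lower}, shows that no learner has a better guarantee in terms of these parameters.

\begin{theorem}[Matching Lower Bound]
\label{thm:lower}
Let $H$ be a multiple of $4$, and let $1\le B\le H/6$, $0<\lambda\le1/64$, $0<\delta\le1/16$, and $n\ge1$. There are a source and two targets with $d_S=d_T=2$, $\|\theta\|=\|Q^\star\|_\infty=B$, $\lmin=\lambda$, and rotations as undo maps, such that every learner satisfies
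\[
\Loss(\hat\pi)\ge H\min\bigg\{\frac12,\ \frac B8\sqrt{\frac{\log(1/(8\delta))}{n\lambda}}\bigg\}
\]
with probability at least $2\delta$ on one of the targets.
\end{theorem}

Up to a universal constant, this equals the smaller of the bound in Theorem~\ref{thm:main} and the trivial bound $2H$. For $B=1$, $\lambda=1/64$, and $\delta=1/16$, it is at least $H/(2\sqrt n)$ for every $n$, whereas $R=O(\sqrt{H/n})$. Hence replacing Eq.~\ref{eq:threshold} by a larger polynomial threshold would not repair Eq.~\ref{eq:claim}.

\subsection{Recovering the Stated Rate}
\label{sec:recover}

The rate $R$ is valid when each timestep brings fresh information. Call a random vector $\xi$ \emph{$\sigma$-subgaussian} if $\E e^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. The following is proved in Appendix~\ref{app:recover}.

\begin{theorem}[The Stated Rate under Additional Hypotheses]
\label{thm:recover}
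Each of the following bounds holds with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Well-specified regression.} Suppose that $\widehat U$ is instead a least-squares fit to $nH$ independent pairs $(x_k,y_k)$, with $\|x_k\|\le1$ and $\frac1{nH}\sum_k\E x_kx_k^\top=\Sigma$. Suppose that $\langle\theta,y_k-U_\star x_k\rangle$ is $\sigma$-subgaussian given $x_k$. If Eq.~\ref{eq:threshold} holds, or if the $x_k$ are deterministic, then
\[
\Loss(\hat\pi)\le5\sigma R .
\]
\item \emph{Weakly dependent rollouts.} Let $\widehat U$ be as in Eq.~\ref{eq:estimator}. Let $q=(Q^\star(s_h,a_h))_{h<H}$ along one rollout, and suppose that $q-\E q$ is $\sigma$-subgaussian. Then, for every $n\ge1$,
\[
\Loss(\hat\pi)\le12\sigma R+16BR^2 .
\]
\end{enumerate}
\end{theorem}

Part~(a) gives Eq.~\ref{eq:claim}, at the original threshold, in the model that the earlier proof presupposes. For responses in the unit ball with $\E[y_k\mid x_k]=U_\star x_k$, one may take $\sigma=\|\theta\|$. Part~(b) gives $\Loss(\hat\pi)\le(12\sigma+16B)R$ for the actual algorithm whenever $R\le1$. Its hypothesis holds with $\sigma=B/(1-\rho)$ if, at each step of the rollout, the next-state distributions from any two possible states are within total variation $\rho<1$ (Appendix~\ref{app:recover}).

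\section{Related Work}

\textbf{Transfer with Undo Maps.}
\citet{gupta} introduce undo maps and learn them by aligning trajectory distributions. The closest work is \citet{mpz}. The model, the algorithm, the coverage parameter, and the plan of passing from estimation error to the loss of a greedy policy are theirs. The bound for greedy policies is classical \citep{singh}.

\textbf{Regression with Noisy or Dependent Covariates.}
Noise in the covariates biases least squares, and regression on group averages is an old remedy \citep{wald,deaton}. \citet{schur} study unpaired data and show that a bias persists when the groups are numerous but small. The second term in Theorem~\ref{thm:recover}(b) accounts for the same effect. \citet{bresler} show that Markovian data can reduce the effective sample size by the mixing time, and our counterexample is an extreme case of this phenomenon.

\textbf{Proof Techniques.}
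Our tools are standard. The deterministic step is an elementary least-squares perturbation bound \citep[cf.][]{wedin}. Lemma~\ref{lem:mean} is a textbook use of McDiarmid's inequality \citep{stc}. \citet{won} also apply it once to a design and once to a noise term, in a different transfer problem. Lemma~\ref{lem:proj} uses Gaussian linearization, as in \citet{hkzquad}. The lower bound combines Le Cam's two-point method with rewards built as in potential-based shaping \citep{ng}. Our contribution is the counterexample, the optimal rate for this problem, and its short derivation.

\section{Concluding Discussion}

Treating each trajectory as one sample reduces the analysis of {\alg} to the normal equations and the concentration of two means. The resulting bound is optimal, while the $\sqrt H$ rate stated earlier requires further assumptions. Our findings concern the linear theory and do not bear on the experiments of \citet{mpz}. It would be interesting to know whether sample splitting, as in \citet{schur}, can reduce the second-order term in Theorem~\ref{thm:recover}(b).

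\appendix

\section{Table of Contents}

\begin{itemize}[leftmargin=*]
\item Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and does not depend on the later appendices.
\item Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower} and shows that the unaveraged estimator fails.
\item Appendix~\ref{app:recover} proves Theorem~\ref{thm:recover}.
\end{itemize}

\section{Proof of the Performance Difference Bound}
\label{app:main}

Write $\lambda=\lmin$, $w=U_\star^\top\theta$, and $\Delta=(\widehat U-U_\star)^\top\theta$. Then $Q^\star=\langle\phi_T,w\rangle$, and $\hat\pi$ is greedy for $\langle\phi_T,w+\Delta\rangle$.

\textbf{Proof Structure.} There are three steps:
\begin{enumerate}
\item Bound the loss in terms of $\|\Delta\|$.
\item Use the normal equations to bound $\|\Delta\|$ by the errors of two sample means.
\item Bound both errors using the independence of the trajectories.
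\end{enumerate}

The first and third steps use the following standard lemmas, which we prove below.

\begin{lemma}[Greedy Loss]
\label{lem:greedy}
$\Loss(\hat\pi)\le2H\min\{B,\|\Delta\|\}$.
\end{lemma}

\begin{lemma}[Mean of Bounded Vectors]
\label{lem:mean}
Let $Z_1,\dots,Z_n$ be i.i.d.\ vectors in a Euclidean space, with $\|Z_j\|\le c$. With probability at least $1-\delta$,
\[
\Big\|\frac1n\sum_jZ_j-\E Z_1\Big\|\le\frac{c}{\sqrt n}\Big(1+\sqrt{2\log(1/\delta)}\Big).
\]
\end{lemma}

\textbf{Proof of Theorem~\ref{thm:main}.}
Let $X_j$ be the $H\times d_T$ matrix with rows $\psi^{(j)}_h/\sqrt H$. Set
\[
X=\E X_1,\qquad \widehat X=\frac1n\sum_jX_j,\qquad E=\widehat X-X .
\]
Then $X^\top X=\Sigma$, and $\widehat U$ minimizes $\|\widehat XU^\top-XU_\star^\top\|_F$. The normal equations are $\widehat X^\top(\widehat X\widehat U^\top-XU_\star^\top)=0$. Multiplying by $\Delta^\top$ on the left and by $\theta$ on the right gives
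\begin{equation}
\|\widehat X\Delta\|^2=-\langle\widehat X\Delta,Ew\rangle .
\label{eq:normal}
\end{equation}
By the triangle inequality and Cauchy--Schwarz,
\begin{equation}
\big(\sqrt\lambda-\|E\|_F\big)\|\Delta\|\le\|\widehat X\Delta\|\le\|Ew\| .
\label{eq:perturb}
\end{equation}
We have $\|X_j\|_F\le1$. Also $\|X_jw\|\le B$, since each entry of $X_jw$ is a value of $Q^\star$ divided by $\sqrt H$. Let $\varepsilon=(1+\sqrt{2\log(2/\delta)})/\sqrt n$. Two applications of Lemma~\ref{lem:mean} show that, with probability at least $1-\delta$,
\begin{equation}
\|E\|_F\le\varepsilon\qquad\text{and}\qquad\|Ew\|\le B\varepsilon .
\label{eq:event}
\end{equation}
If $\varepsilon\le\sqrt\lambda/2$, then Eq.~\ref{eq:perturb} gives $\|\Delta\|\le2B\varepsilon/\sqrt\lambda$. Otherwise $B\le2B\varepsilon/\sqrt\lambda$. In both cases, Lemma~\ref{lem:greedy} gives $\Loss(\hat\pi)\le4BH\varepsilon/\sqrt\lambda$. \qed

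\medskip
\textbf{Proof of Lemma~\ref{lem:greedy}.}
At a state $s$, let $a^\star$ be optimal and let $\hat a$ be the action of $\hat\pi$. Greediness gives
\[
V^\star(s)-Q^\star(s,\hat a)=\langle\phi_T(s,a^\star)-\phi_T(s,\hat a),w\rangle\le\langle\phi_T(s,\hat a)-\phi_T(s,a^\star),\Delta\rangle\le2\|\Delta\| .
\]
This gap is also at most $2B$. By the Bellman equation, the expected sum of the gaps along an episode of $\hat\pi$ telescopes to $V^\star-V^{\hat\pi}$ at the starting state. The sum has at most $H$ terms. \qed

\medskip
\textbf{Proof of Lemma~\ref{lem:mean}.}
Let $f$ be the norm in question. By independence, $\E f^2\le c^2/n$, so $\E f\le c/\sqrt n$. McDiarmid's inequality \citep{mcdiarmid} states that if changing any one of $n$ independent arguments changes $f$ by at most $\kappa$, then $\Pr(f>\E f+t)\le e^{-2t^2/(n\kappa^2)}$. Take $\kappa=2c/n$ and $t=c\sqrt{2\log(1/\delta)/n}$. \qed

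\section{Proofs of the Lower Bounds}
\label{app:lower}

Both constructions use states $(h,z)$ with $0\le h<H$. Every action increments $h$ and preserves $z$. Given a function $Q$, we define the rewards by
\begin{equation}
r((h,z),a)=Q((h,z),a)-\max_{a'}Q((h+1,z),a'),
\label{eq:shape}
\end{equation}
where $Q=0$ at $h=H$. Backward induction then gives $Q^\star=Q$.

\medskip
\textbf{Proof of Theorem~\ref{thm:lower}.}
Let $g$ be the minimum in the statement, and let $\alpha=\arcsin(g/B)$. Identify $\R^2$ with $\mathbb C$. Take actions $a\in\{+1,-1\}$, $\theta=(0,B)$, and $Q=\langle\phi_S,\theta\rangle=B\operatorname{Im}\phi_S$.

\emph{Source.}
Let $c_0,\dots,c_H$ interpolate linearly between the values $1,1,i,i,0$ at $h=0,\frac H4,\frac H2,\frac{3H}4,H$. Then $|c_h|\le1$ and $|c_h-c_{h+1}|\le4\sqrt2/H\le1/B$. Viewing $c_h$ as a real vector, let $\lambda_0$ be the least eigenvalue of $\frac1H\sum_{h<H}c_hc_h^\top$. The first and third quarters of the sum show that $\lambda_0\ge1/4$. Put $\beta=2\sqrt{\lambda/\lambda_0}$, so that $\beta\le4\sqrt\lambda\le1/2$.

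There are ordinary states $(h,t)$, where $t$ is an angle, and test states $(h,\tau_\ell)$, where $\ell=\pm1$. Their features are
\[
\phi_S((h,t),a)=c_he^{it},\qquad \phi_S((h,\tau_\ell),a)=ae^{i\ell\alpha}.
\]
At ordinary states, Eq.~\ref{eq:shape} gives $|r|\le B|c_h-c_{h+1}|\le1$. At test states, $Q=a\ell g$, so $|r|\le2g\le1$. Also $\|Q\|_\infty=B$. Episodes start at $(0,t)$, where $t$ has density $(1+\beta\cos t)/(2\pi)$. Test states are not visited in training, but they count in $\Loss$, which is a supremum over all states.

\emph{Targets.}
For $b=\pm1$, let $\phi_T=e^{ib\alpha}\phi_S$. Since $\E e^{it}=\beta/2$, every action sequence has $\lmin=\beta^2\lambda_0/4=\lambda$. An episode reveals only the angle $u=t+b\alpha$, which has density $p_b(u)=(1+\beta\cos(u-b\alpha))/(2\pi)$. Using $\log x\le x-1$ and $p_{-}\ge1/(4\pi)$,
\[
\mathrm{KL}(p_+\|p_-)\le\int_0^{2\pi}\frac{(p_+-p_-)^2}{p_-}\,du
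\le4\pi\int_0^{2\pi}\Big(\frac{\beta\sin\alpha\,\sin u}{\pi}\Big)^2du
=4\beta^2\sin^2\alpha\le\frac{64\lambda g^2}{B^2}.
\]
Let $P_b$ be the joint law of the $n$ observed angles and the learner's internal randomness. By the choice of $g$, we have $\mathrm{KL}(P_+\|P_-)\le\log(1/(8\delta))$.

\emph{Loss.}
In target $b$, the states $(h,\tau_{-b})$ have features $\phi_T=a$, regardless of $b$. Let $m$ be the expected number of times $\hat\pi$ plays $+1$ in an episode with these features. Each wrong action costs $2g$. The loss from $(0,\tau_{-b})$ is therefore $2gm$ if $b=+1$, and $2g(H-m)$ if $b=-1$.

The Bretagnolle--Huber inequality \citep[Theorem~14.2]{ls} states that $P_+(A)+P_-(A^c)\ge\frac12e^{-\mathrm{KL}(P_+\|P_-)}$ for every event $A$. Here the right side is at least $4\delta$. Taking $A=\{m\ge H/2\}$ shows that, on one of the targets, the loss is at least $gH$ with probability at least $2\delta$. \qed

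\medskip
\textbf{Failure of the Unaveraged Estimator.}
Let $z=\pm1$ with $\Pr(z=1)=3/4$, and let $U_\star=I$. Give one action the feature $(z,0)$ and the other the feature $(0,1)$. Take $\theta=(1/2,1/3)$ and $Q=\langle\phi_S,\theta\rangle$, so the rewards in Eq.~\ref{eq:shape} lie in $[-1,1]$. For even $H$ and alternating actions, $\lmin=1/8$.

The minimizer of $\sum_{j,h}\|U\psi^{(j)}_h-\bar\psi^S_h\|^2$ is $\operatorname{diag}(\bar z/2,1)$, where $\bar z$ is the sample mean of $z$. At $z=1$, it values the first action at $\bar z/4\le1/4$ and the second at $1/3$. The true values are $1/2$ and $1/3$. The greedy policy thus loses $H/6$, for every $n$ and every sample.

\section{Proof of the Stated Rate under Additional Hypotheses}
\label{app:recover}

We keep the notation of Appendix~\ref{app:main}. The improvement comes from projecting the noise onto a subspace of dimension at most $d_T$.

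\begin{lemma}[Projected Noise]
\label{lem:proj}
Let $\xi$ be $(\sigma/\sqrt{nH})$-subgaussian, and let $\Pi$ be a fixed orthogonal projection of rank at most $d_T$. With probability at least $1-\delta/3$, we have $\|\Pi\xi\|\le\sqrt{2\lambda}\,\sigma R/H$.
\end{lemma}

\textbf{Proof of Theorem~\ref{thm:recover}(a).}
Let $A$ have rows $x_k/\sqrt{nH}$, and let $\xi$ have entries $\langle\theta,y_k-U_\star x_k\rangle/\sqrt{nH}$. The normal equations give $A\Delta=\Pi\xi$, where $\Pi$ projects onto the column space of $A$. Lemma~\ref{lem:proj} applies conditionally on $A$. If its bound holds and $A^\top A\succeq(\lambda/3)I$, then Lemma~\ref{lem:greedy} gives
\[
\Loss(\hat\pi)\le2H\sqrt{3/\lambda}\,\|\Pi\xi\|\le2\sqrt6\,\sigma R\le5\sigma R .
\]
For deterministic covariates, $A^\top A=\Sigma$ and we are done.

For random covariates, we use the matrix Chernoff bound \citep[Section~5]{tropp}. It concerns a sum $M$ of independent positive semidefinite $d\times d$ matrices, each of norm at most $1$, and states that
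\[
\Pr\big(\lmin(M)\le t\mu\big)\le d\,e^{-(1-t)^2\mu/2}\qquad\text{for }t\in[0,1],\quad\mu=\lmin(\E M).
\]
Take $M=\sum_kx_kx_k^\top$ and $t=1/3$. By Eq.~\ref{eq:threshold}, $\mu=nH\lambda\ge6\log(3d_T/\delta)$. The condition on $A^\top A$ therefore fails with probability at most $\delta/3$. \qed

\medskip
\textbf{Proof of Theorem~\ref{thm:recover}(b).}
Now let $\varepsilon=(1+\sqrt{2\log(3/\delta)})/\sqrt n$, and note that $H\varepsilon^2/\lambda\le2R^2$. If $\varepsilon>\sqrt\lambda/2$, then $\Loss(\hat\pi)\le2BH\le16BR^2$. So assume $\varepsilon\le\sqrt\lambda/2$.

Let $\Pi$ project onto the column space of $X$. The vector $Ew$ is the average of $n$ independent copies of $(q-\E q)/\sqrt H$, so it is $(\sigma/\sqrt{nH})$-subgaussian. With probability at least $1-\delta$, both Eq.~\ref{eq:event} and the bound of Lemma~\ref{lem:proj} for $\xi=Ew$ hold. Then $\|E\Delta\|\le\varepsilon\|X\Delta\|/\sqrt\lambda\le\|X\Delta\|/2$, and Eq.~\ref{eq:normal} gives
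\[
\tfrac14\|X\Delta\|^2\le\|\widehat X\Delta\|^2=-\langle X\Delta,\Pi Ew\rangle-\langle E\Delta,Ew\rangle
\le\|X\Delta\|\Big(\frac{\sqrt{2\lambda}\,\sigma R}{H}+\frac{B\varepsilon^2}{\sqrt\lambda}\Big).
\]
By Lemma~\ref{lem:greedy}, $\Loss(\hat\pi)\le2H\|X\Delta\|/\sqrt\lambda\le8\sqrt2\,\sigma R+8BH\varepsilon^2/\lambda\le12\sigma R+16BR^2$. \qed

\medskip
\textbf{Proof of Lemma~\ref{lem:proj}.}
Put $\nu=\sigma/\sqrt{nH}$, which we may assume is positive. Let $G$ be an independent standard Gaussian vector in the range of $\Pi$. Then
\[
\E e^{\|\Pi\xi\|^2/(4\nu^2)}=\E e^{\langle G,\xi\rangle/(\sqrt2\nu)}\le\E e^{\|G\|^2/4}\le2^{d_T/2}.
\]
By Markov's inequality, $\|\Pi\xi\|^2\le2\nu^2(d_T+2\log(3/\delta))\le2\lambda\sigma^2R^2/H^2$ with probability at least $1-\delta/3$. \qed

\medskip
\textbf{Mixing Rollouts.}
We check the sufficient condition given after Theorem~\ref{thm:recover} by the usual martingale argument. Fix $v\in\R^H$ and reveal $s_0,s_1,\dots$ in order. Each transition contracts total variation by a factor $\rho$. Given the past, the $h$-th increment of the Doob martingale of $\langle v,q\rangle$ therefore lies in an interval of length $\kappa_h=2B\sum_{k\ge h}\rho^{k-h}|v_k|$. The triangle inequality over shifts of $v$ gives $\|\kappa\|\le2B\|v\|/(1-\rho)$. A centered variable $D$ in an interval of length $\kappa_h$ satisfies $\E e^{D}\le e^{\kappa_h^2/8}$ \citep{hoeffding}. Applying this to each increment gives
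\[
\E e^{\langle v,q-\E q\rangle}\le e^{\|\kappa\|^2/8}\le e^{B^2\|v\|^2/(2(1-\rho)^2)},
\]
so $\sigma=B/(1-\rho)$ is valid.

\end{document}
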